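# Gradient Descent Finds the Global Optima of Two-Layer Physics-Informed Neural Networks at Nearly Linear Width

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how wide a two-layer ReLU³ physics-informed neural network (PINN) must be for gradient methods to reach zero empirical loss. Existing conditions for this model grow at least like the fourth power of the number $n$ of collocation points. We show that, for randomly sampled points in $d$ space dimensions and arbitrary bounded data, width $\widetilde O(n^{1+16/d})$ suffices. Width $n/(d+3)$ is necessary. We first prove that the Gram matrix is positive definite on a large ball of parameters, in which individual neurons may move far. Linear convergence at nearly linear width follows for the gradient flow, for gradient descent with a small learning rate, and for projected gradient descent with a nearly constant one. Plain gradient descent with the larger learning rate converges at width $\widetilde O(n^{2+20/d})$. All constants are polynomial in $d$, and the results extend to a class of nonlinear PDEs.

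## 1. Introduction

Physics-informed neural networks (Raissi et al., 2019) turn a partial differential equation (PDE) into a least squares problem. Consider

$$
\mathcal Du=f\ \text{ in }(0,T)\times\Gamma,\qquad u=g\ \text{ on }\Sigma=(\{0\}\times\Gamma)\cup([0,T]\times\partial\Gamma),\tag{1}
$$

where $\Gamma\subset\mathbb R^d$ is bounded. One samples $n_1$ interior points and $n_2$ boundary points, with $n=n_1+n_2$, and trains a network $\phi(x;\theta)$ of width $m$ on

$$
\mathcal L(\theta)=\frac1{2n_1}\sum_{i\le n_1}\big(\mathcal D\phi(x_i;\theta)-f(x_i)\big)^2+\frac\nu{2n_2}\sum_{i>n_1}\big(\phi(x_i;\theta)-g(x_i)\big)^2.\tag{2}
$$

This loss is nonconvex, and for the ReLU³ activation its gradient is discontinuous.

Convergence proofs for (2) follow Du et al. (2019), who keep a Gram matrix close to its infinite-width limit. Luo & Yang (2020) treated the gradient flow at a width of order at least $n^4$. Gao, Gu & Ng (2023) proved linear convergence of gradient descent, with probability $1-\delta$, when

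$$
m=\widetilde\Omega\Big(\frac{n^2}{(\lambda_0+\tilde\lambda_0)^2\min\{\lambda_0,\tilde\lambda_0\}^2\delta^3}\Big),\qquad \eta=O(\lambda_0+\tilde\lambda_0).
$$

Here $\eta$ is the learning rate, and $\lambda_0,\tilde\lambda_0$ are the least eigenvalues of the limiting Gram matrices of the two layers. Xu et al. (2024) froze the output layer and obtained $m=\widetilde\Omega(\lambda_0^{-4})$ with a constant learning rate. Gao (2026) obtained width $\widetilde\Omega(\lambda_0^{-2})$ for tanh regression with Adam and extended the analysis to PINNs. Lyu (2026) covered general linear constraints for smooth activations, and Jin & Wu (2026) estimated the limiting eigenvalues.

The limiting Gram matrices have bounded trace, so $\lambda_0=O(1/n)$. Even a condition $m\ge\lambda_0^{-2}$ is therefore at least quadratic in $n$. Smaller widths are known for reaching a fixed positive loss (Zeng & Gu, 2025). They are also known for regression when the dimension grows with $n$ or the initialization is changed (Daniely, 2019; Montanari & Zhong, 2020; Bombari et al., 2022). We know of no earlier subquadratic guarantee for driving (2) to zero in the standard model.

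### 1.1. The Contributions

We keep the network, initialization and loss of Gao, Gu & Ng (2023), and we train both layers.

- We bound the least Gram eigenvalue from below on a ball of radius about $\sqrt m\,n^{-3/d}$ around the initialization (Proposition 3.5).
- We prove that the gradient flow converges linearly to zero loss at width $\widetilde O(n^{1+16/d})$ (Theorem 3.6). The exponent is within $16/d$ of the best possible (Proposition 3.7).
- We prove three corresponding results for gradient descent (Theorem 4.4), and we extend all of them to nonlinear equations (Sections 3.1 and 4.1).

The table compares the requirements for fixed $d$, $\delta$ and Lipschitz $\Gamma$, with $n_1\asymp n_2$ and logarithms omitted. The first two rows use Proposition 3.7.

| Result | Algorithm | Width | Learning rate |
|---|---|---|---|
| Gao, Gu & Ng (2023) | gradient descent | at least $n^{6+24/d}$ | at most $n^{-1-5/d}$ |
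| Xu et al. (2024) | gradient descent | at least $n^{4+20/d}$ | constant |
| Theorem 3.6 | gradient flow | $n^{1+16/d}$ | not applicable |
| Theorem 4.4(i) | gradient descent | $n^{1+16/d}$ | $m^{-O(d)}$ |
| Theorem 4.4(ii) | projected gradient descent | $n^{1+16/d}$ | constant |
| Theorem 4.4(iii) | gradient descent | $n^{2+20/d}$ | constant |

The two earlier theorems allow arbitrary distinct points, whereas ours use random sampling. Our guaranteed decay rate, about $n^{-1-10/d}$ per unit time, may be smaller than $\lambda_0+\tilde\lambda_0$ by a factor of up to about $n^{5/d}$. We do not obtain nearly linear width and a constant learning rate together without a projection.

Several ideas come from elsewhere. The comparison of $L^2$ and $L^4$ norms on the span of randomly chosen functions goes back to Bourgain (1989), and its use for eigenvalue bounds follows Mendelson (2015). The path length argument is as in Oymak & Soltanolkotabi (2019). Other tools are credited where they appear.

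Section 2 fixes the setting. Sections 3 and 4 treat continuous and discrete time, and Section 5 concludes. The appendices contain the remaining proofs.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $t_+=\max\{t,0\}$, and $C$ for universal constants. Put $D=d+2$, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^D$. We split $w\in\mathbb R^D$ as $(\bar w,w_{d+1})$ with $\bar w\in\mathbb R^{d+1}$.

The space-time domain is scaled so that $\|x\|\le\sqrt3/2$. The augmented input $y=(x,1/2)$ then satisfies $1/2\le\|y\|\le1$. With $\sigma(t)=t_+^3$ and $\theta_r=(w_r,a_r)$, the network and its independent initialization are

$$
\phi(x;\theta)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^\top y),\qquad w_r(0)\sim\gamma,\quad a_r(0)\sim\mathrm{Unif}\{-1,1\}.
$$

The operator is $\mathcal D=\sum_{|\alpha|\le2}c_\alpha(x)\partial^\alpha$. Fix $M\ge1$, and call a coefficient vector $c$ *admissible* if

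$$
\max_\alpha|c_\alpha|\le M,\qquad \max_{|\alpha|=2}|c_\alpha|\ge1/M.
$$

We assume that every $c(x)$ is admissible and that $|f|,|g|\le M$. The heat equation is the basic example.

**Assumption 2.1.** The points $x_i$ are independent of each other and of $\theta(0)$. Their laws $\pi_i$ satisfy the following for some $\kappa\ge1$ and all $t>0$.

- Every ball of radius $t$ has $\pi_i$-mass at most $(\kappa t)^{d_i}$, where $d_i=d+1$ for $i\le n_1$ and $d_i=d$ for $i>n_1$.
- For $i\le n_1$, every slab $\{x:|u^\top x-b|\le t\}$ with $\|u\|=1$ has $\pi_i$-mass at most $\kappa t$.

Bounded densities on a Lipschitz domain and on its boundary satisfy this assumption. For uniform sampling on a cube of side $1/(2\sqrt{d+1})$, one can take $\kappa=4(d+1)$.

Write $\mathcal L=\frac12\|e\|^2$, where $e_i(\theta)$ is the $i$-th residual times $\omega_i$. The weight $\omega_i$ is $n_1^{-1/2}$ for $i\le n_1$ and $(\nu/n_2)^{1/2}$ otherwise. Set $c_i=c(x_i)$ at interior points. At boundary points set $c_{i0}=1$ and all other $c_{i\alpha}=0$. For $v\in\mathbb R^n$ define

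$$
F_v(w)=\sum_{i,\alpha}v_ic_{i\alpha}\bar w^\alpha\sigma^{(|\alpha|)}(w^\top y_i),\qquad U_v(w,a)=\frac{aF_v(w)}{\sqrt m}.
$$

If $v_i=\omega_ie_i(\theta)$, then $\sum_i|v_i|\le\sqrt{1+\nu}\,\|e(\theta)\|$, $\nabla_{\theta_r}\mathcal L(\theta)=\nabla U_v(\theta_r)$, and

$$
\mathcal L(\theta')-\mathcal L(\theta)=\sum_r\big[U_v(\theta_r')-U_v(\theta_r)\big]+\tfrac12\|e(\theta')-e(\theta)\|^2.\tag{3}
$$

Gradients use $\sigma'''(t)=6\,\mathbb I(t>0)$. The Gram matrices are defined, with $v_i=\omega_iz_i$, by

$$
z^\top G(\theta)z=\frac1m\sum_ra_r^2\|\nabla F_v(w_r)\|^2,\qquad z^\top\widetilde G(\theta)z=\frac1m\sum_rF_v(w_r)^2.
$$

The least eigenvalues of their expectations over $\theta(0)$ are $\lambda_0$ and $\tilde\lambda_0$.

Fix $\delta\in(0,1)$ and set

$$
Q=2+d+M+\kappa+\nu+\nu^{-1}+\log(mn/\delta),\qquad h=(\delta/n^2)^{1/d},
$$

$$
S=Q^{-C_1}h,\qquad \varepsilon=Q^{-C_2}S,\qquad \mu=Q^{-C_3}S^5/n.
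$$

All convergence results and their lemmas assume Assumption 2.1 and the width condition

$$
m\ge Q^{C_0}nh^{-8}=Q^{C_0}\,n^{1+16/d}\,\delta^{-8/d}.\tag{4}
$$

The universal constants $C_1,C_2,C_3,C_0$ are taken sufficiently large, in this order. In particular, $m\ge n/\varepsilon$ and $m\ge1/\mu$. If $d\ge\log(n/\delta)$, then $h$ is bounded below and (4) only asks for $m\ge nQ^C$.

We write $X\lesssim Y$ for $X\le Q^CY$, where $C$ is universal and **does not depend on $C_0,\dots,C_3$**. Finally, let

$$
\mathcal N=\{\theta:\|\theta-\theta(0)\|^2\le\varepsilon^3m\}.
$$

## 3. Continuous Time Analysis

We bound $G(\theta)$ from below on $\mathcal N$ without comparing it with $G(\theta(0))$. Only the derivative with respect to the bias $w_{d+1}$ is needed. Put

$$
\sigma_0(t)=6\min\{1,mt_+\},\qquad\sigma_1=\sigma'',\qquad\sigma_2=\sigma',
$$

$$
\zeta_{x,\alpha}(w)=\bar w^\alpha\sigma_{2-|\alpha|}(w^\top y),\qquad Z_v=\sum_{i,\alpha}v_ic_{i\alpha}\zeta_{x_i,\alpha}.
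$$

Thus $Z_v$ is $2\,\partial F_v/\partial w_{d+1}$ with its jumps smoothed at scale $1/m$. Split $v$ into its interior and boundary parts, and set $|v|_\ell^2=\|v^{\rm in}\|^2+\ell^4\|v^{\rm bd}\|^2$.

Let $K=d+6$. We measure local polynomial approximation by

$$
E_\ell F(w)=\min_{\deg P<K}\ \max_{\|u\|\le\ell}|F(w+u)-P(u)|.
$$

We also use the finite difference

$$
\mathcal TF(w)=2^{-K}\sum_{j=0}^K(-1)^{K-j}\binom KjF(\bar w,w_{d+1}+2jS).
$$

It annihilates polynomials of degree below $K$, and the absolute values of its coefficients sum to one. Hence $|\mathcal TF|\le E_{2KS}F$.

Put $R_0=3\sqrt D+8$. The norms $\|\cdot\|_{L^p}$ refer to $\gamma$ restricted to $\{\|w\|\le R_0+2\}$.

Lemmas 3.1–3.3 and Proposition 3.5 hold **simultaneously for all $v$ and all admissible $c_1,\dots,c_{n_1}$**. The first two say that $Z_v$ oscillates at scale $S$ and is nearly polynomial at slightly smaller scales.

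**Lemma 3.1.** *Fix $\ell\in[1/m,Q^{-4}h]$. With probability at least $1-\delta/10$, we have $\|E_\ell Z_v\|_{L^p}\lesssim\ell^{1/p}|v|_\ell$ for $p=2,4$.*

**Lemma 3.2.** *With probability at least $1-\delta/10$, we have $\int_{\|w\|\le R_0}(\mathcal TZ_v)^2\,d\gamma\gtrsim S|v|_S^2$.*

Few points lie near a level set of a polynomial. This lets us pass to a lower bound that survives arbitrary small displacements of the neurons.

**Lemma 3.3.** *There are deterministic $\tau\lesssim1$ and $\rho\gtrsim S$, with $\rho\le1/2$, for which the following holds. Let $\underline Z_v(w)=\min_{\|u\|\le\rho}|Z_v(w+u)|$. With probability at least $1-\delta/2$,*

$$
\frac1m\sum_r\min\{\underline Z_v(w_r(0)),\tau\}^2\gtrsim S\qquad\text{whenever }|v|_S=1.
$$

The next lemma controls the initialization and the jumps of the gradient. Let $R=4\sqrt Q$.

**Lemma 3.4.** *With probability at least $1-\delta/2$, the following hold.*

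*(i) $\|\theta_r(0)\|\le R-2$ for all $r$, and $|\partial^\alpha\phi(x_i;\theta(0))|\lesssim1$ for all $i$ and $|\alpha|\le2$. In particular, $\|e(\theta(0))\|\lesssim1$.*

*(ii) No slab of half-width $m^{-3}$ contains $5D$ interior points.*

*(iii) Let $\theta\in\mathcal N$, $v\in\mathbb R^n$, and $t\in[0,\infty)^m$ with $\|t\|^2\le\varepsilon^3m$. Define*

$$
J_r=\mathbb I(\|\theta_r\|\le R)\,\|\bar w_r\|\sum_{p\le n_1:\ |w_r^\top y_p|\le t_r}|v_p|.
$$

*Then $\frac1m\sum_rJ_r^2\lesssim\varepsilon\,(1+\sqrt{n_1}\,\|t\|)\,\|v^{\rm in}\|^2$.*

Let $\mathcal E$ be the intersection of the events in Lemmas 3.3 and 3.4, so that $\mathbb P(\mathcal E)\ge1-\delta$. On $\mathcal E$, condition (4) gives

$$
4\mu^{-1/2}\|e(\theta(0))\|\le\sqrt{\varepsilon^3m}.\tag{5}
$$

A *version* of $\nabla F_v(w)$ or $\nabla U_v(w,a)$ is obtained by replacing each $\sigma'''(w^\top y_p)$ with $|w^\top y_p|\le1/m$ by any number in $[0,6]$.

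**Proposition 3.5.** *On $\mathcal E$, let $\theta\in\mathcal N$ and $\mathcal G=\{r:\|\theta_r-\theta_r(0)\|\le\rho\}$. For all versions of the gradients,*

$$
\frac1m\sum_{r\in\mathcal G}a_r^2\|\nabla F_v(w_r)\|^2\gtrsim S|v|_S^2.\tag{6}
$$

*If $v_i=\omega_iz_i$, the left side is at least $\mu\|z\|^2$. In particular, $\lambda_{\min}(G(\theta))\ge\mu$ throughout $\mathcal N$.*

By a *gradient flow* we mean a locally absolutely continuous curve with $\dot\theta=-\nabla\mathcal L(\theta)$ almost everywhere, where each occurrence of $\sigma'''(0)$ may take any value in $[0,6]$. This right side is upper semicontinuous with compact convex values. Solutions therefore exist and can be continued while they stay bounded (Filippov, 1988).

**Theorem 3.6.** *Under Assumption 2.1 and (4), with probability at least $1-\delta$, every gradient flow from $\theta(0)$ converges to a zero of $\mathcal L$ and satisfies*

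$$
\mathcal L(\theta(t))\le\exp(-2\mu t)\,\mathcal L(\theta(0))\qquad\text{for all }t\ge0.
$$

*Proof.* Work on $\mathcal E$. The derivative of $w_r(t)^\top y_p$ vanishes almost everywhere on its zero set. The chain rule thus holds for every choice of $\sigma'''(0)$, and $\dot{\mathcal L}=-\|\dot\theta\|^2$ almost everywhere.

While $\theta\in\mathcal N$, Proposition 3.5 gives $\|\dot\theta\|\ge\sqrt\mu\,\|e\|$. Hence $\dot{\mathcal L}\le-2\mu\mathcal L$ and $\frac d{dt}\|e\|\le-\sqrt\mu\,\|\dot\theta\|$. The length of the path is at most $\mu^{-1/2}\|e(\theta(0))\|$. By (5), the path never leaves $\mathcal N$, and it converges. ∎

**Proposition 3.7.** *(i) If $m(d+3)<n$, zero loss is unattainable for Lebesgue-almost every vector of values of $f$ and $g$ at the samples.*

*(ii) Suppose that $\Sigma$ can be covered by $C_\Gamma t^{-d}$ balls of radius $t$ for every $t\le1$. For all large $n_2$ and all choices of points,*

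$$
\lambda_0\le C'n_2^{-1-5/d},\qquad\tilde\lambda_0\le C'n_2^{-1-7/d},
$$

*where $C'$ depends only on $d$, $\nu$ and $C_\Gamma$.*

### 3.1. Generalization to Nonlinear Second-Order PDEs

Now let

$$
\mathcal Du(x)=\mathcal F\big(x,(\partial^\alpha u(x))_{|\alpha|\le2}\big).\tag{7}
$$

Assume that $|\mathcal F(x,0)|\le M$, and that the gradient of $\mathcal F(x,\cdot)$ is everywhere admissible and $M$-Lipschitz. Examples are $u_t-\Delta u+\sqrt{1+\|\nabla u\|^2}$ and $u_t-\Delta u+\sin u$.

**Corollary 3.8.** *Theorem 3.6 holds for (7).*

*Proof.* At a given $\theta$, let $c_i$ be the gradient of $\mathcal F(x_i,\cdot)$ at $(\partial^\alpha\phi(x_i;\theta))_\alpha$. Then $\nabla_{\theta_r}\mathcal L=\nabla U_v(\theta_r)$ still holds. Proposition 3.5 applies because it is uniform in the coefficients, and Lemma 3.4(i) bounds the initial loss. The proof of Theorem 3.6 uses nothing else. ∎

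## 4. Discrete Time Analysis

We consider gradient descent and its projected form:

$$
\theta_r(t+1)=\theta_r(t)-\eta\nabla_{\theta_r}\mathcal L(\theta(t)),\tag{8}
$$

$$
\theta_r(t+1)=\Pi_R\big(\theta_r(t)-\eta\nabla_{\theta_r}\mathcal L(\theta(t))\big).\tag{9}
$$

Here $\Pi_R$ projects onto the ball of radius $R$ about the origin.

The loss may increase when a neuron crosses a hyperplane $w^\top y_p=0$. For bounded neurons, Lemma 3.4(iii) controls this effect in every step.

**Lemma 4.1.** *On $\mathcal E$, let $\eta\le Q^{-C_0}$ and $\theta\in\mathcal N$, with $\mathcal L(\theta)\le\mathcal L(\theta(0))$ and $\max_r\|\theta_r\|\le R$. Let $\theta^+$ be the result of one step of (9). Then, with $\bar\eta=\eta$,*

$$
\mathcal L(\theta^+)\le(1-\bar\eta\mu)\mathcal L(\theta),\qquad\|\theta^+-\theta\|\le\frac2{\sqrt\mu}\big(\|e(\theta)\|-\|e(\theta^+)\|\big).\tag{10}
$$

Without projection some neurons may grow large, so we prove descent over many steps together. Chzhen & Schechtman (2026) obtain related multi-step estimates through stratifications. We use the following elementary lemma.

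Let $z_1,\dots,z_k$ be real sequences on $\{0,\dots,N\}$. Say that $z_p$ *switches* on a block $[i,j]$ if $\mathbb I(z_p>0)$ is not constant there. The *cost* of the block is the largest $|z_p(j)-z_p(i)|$ among the sequences that switch, and is zero if none does.

**Lemma 4.2.** *Suppose that all increments have absolute value at most $1$, and let $0<\iota\le1$. Then $[0,N]$ can be cut into consecutive blocks of total cost at most $k\iota N+(6/\iota)^k$.*

**Lemma 4.3.** *On $\mathcal E$, let $\eta\le m^{-C_0d}$. There is an integer $N\ge1$ with $\bar\eta:=N\eta\le1/10$ such that the following holds. If $\theta\in\mathcal N$ and $\mathcal L(\theta)\le\mathcal L(\theta(0))$, then the result $\theta^+$ of $N$ steps of (8) satisfies (10). The intermediate iterates have residual norm at most $1.1\|e(\theta)\|$ and lie within $\|e(\theta)\|$ of $\theta$.*

**Theorem 4.4.** *Under Assumption 2.1 and (4), with probability at least $1-\delta$, the iterates converge to a zero of $\mathcal L$ and satisfy*

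$$
\mathcal L(\theta(t))\le2(1-\eta\mu)^t\,\mathcal L(\theta(0))\qquad\text{for all }t\in\mathbb N
$$

*in each of the following cases:*

*(i) gradient descent (8) with $0<\eta\le m^{-C_0d}$;*

*(ii) projected gradient descent (9) with $0<\eta\le Q^{-C_0}$;*

*(iii) gradient descent (8) with $0<\eta\le Q^{-C_0}$, provided that $m\ge Q^{C_0}n^{2+20/d}\delta^{-10/d}$.*

*Proof.* Work on $\mathcal E$. Apply Lemma 4.3 repeatedly in case (i), and Lemma 4.1 in case (ii). The second inequality in (10) telescopes, so by (5) each application starts in $\mathcal N$ and the starting points converge. The first inequality gives the rate. In case (i), we also use $1-N\eta\mu\le(1-\eta\mu)^N$. The intermediate iterates cost a factor of at most $1.21/0.9<2$, and they have the same limit.

In case (iii), consider the iterates of (9). For every $r$,

$$
\sum_t\eta\|\nabla_{\theta_r}\mathcal L(\theta(t))\|\lesssim\frac\eta{\sqrt m}\sum_t\|e(\theta(t))\|\lesssim\frac1{\mu\sqrt m}.
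$$

The width condition makes the left side at most $1$. Since $\|\theta_r(0)\|\le R-2$, the projection never acts, and (8) coincides with (9). ∎

**Remark 4.5.** For fixed $d$ and $\delta$, cases (ii) and (iii) halve the loss in $\widetilde O(n^{1+10/d})$ iterations at the largest allowed learning rate. By Proposition 3.7, the guarantee of Gao, Gu & Ng (2023) needs at least order $n^{2+10/d}$ iterations when $n_1\asymp n_2$.

### 4.1. Generalization to Nonlinear Second-Order PDEs

**Corollary 4.6.** *Theorem 4.4 holds for (7).*

The proof is in Appendix C.4.

## 5. Conclusion

For random collocation points, nearly linear width is enough for gradient methods to find a global optimum of a two-layer PINN. The Gram matrix only has to remain positive definite, and this holds far beyond the region in which every neuron is nearly fixed. Our results concern the empirical loss and give no generalization bound. It remains open whether the projection in Theorem 4.4(ii) can be removed, whether regular grids behave like random points, and what the exact exponent is for fixed $d$.

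## A. Preparatory Results

### A.1. Known Inequalities

**(F1)** For $q\ge2$ and real $a,b$, we have $\big(\frac12|a+b|^q+\frac12|a-b|^q\big)^{2/q}\le a^2+(q-1)b^2$ (Beckner, 1975).

**(F2)** On a Euclidean ball of radius $\ell$, a polynomial of degree at most $K$ satisfies $\max\|\nabla P\|\le K^2\ell^{-1}\max|P|$ (Kellogg, 1928).

**(F3)** Let $P$ be a nonconstant polynomial of degree at most $K$ on $\mathbb R^D$, and let $\xi$ be uniform in a ball of radius $s$. If $\rho\le s/(5KD)$, then $\mathbb P(\operatorname{dist}(\xi,\{P=0\})\le\rho)\le44KD\rho/s$ (Basu & Lerario, 2021, Theorem 1.1).

**(F4)** A sum $X$ of independent $[0,1]$-valued variables satisfies the Chernoff bounds $\mathbb P(X\ge2\mathbb EX+u)\le\exp(-u)$ and $\mathbb P(X\le\mathbb EX/2)\le\exp(-\mathbb EX/8)$.

### A.2. Sums of Independent Vectors

The following is a variant of an estimate of Guédon et al. (2008). Our proof combines a perceptron mistake bound, as in Zhang (2002), with sample compression (Littlestone & Warmuth, 1986).

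**Lemma A.1.** *Let $\|\cdot\|_*$ be a continuous seminorm on a separable Banach space such that, for some $\beta\ge1$,*

$$
\|u+z\|_*^2+\|u-z\|_*^2\le2\|u\|_*^2+2\beta\|z\|_*^2.\tag{11}
$$

*Let $X_1,\dots,X_n$ be independent with $\|X_i\|_*\le b$. Suppose that $\sum_i\mathbb E\,\Phi(X_i)^2\le b^2$ for every linear $\Phi$ with $|\Phi|\le\|\cdot\|_*$. Then, with probability at least $1-\delta'$,*

$$
\Big\|\sum_iv_iX_i\Big\|_*\le Cb\sqrt\beta\,\log(2n/\delta')\,\|v\|\qquad\text{for all }v.
$$

*Proof.* For $\|u\|_*>0$, let $\Phi_u$ be a linear functional with $|\Phi_u|\le\|\cdot\|_*$ and $\Phi_u(u)=\|u\|_*$. Since $\|u-z\|_*^2\ge\Phi_u(u-z)^2$, inequality (11) gives

$$
\|u+z\|_*^2\le\|u\|_*^2+2\|u\|_*\Phi_u(z)+2\beta\|z\|_*^2.\tag{12}
$$

It follows that $\Phi_u$ is the derivative of the seminorm at $u$, so it is unique and measurable in $u$.

Fix $t\in(0,b]$ and $\Phi$ as in the statement. Suppose that $I=\{i:\Phi(X_i)\ge t\}$ is nonempty. Start from $u_1=X_i$ for some $i\in I$. As long as some $i\in I$ has $\Phi_{u_j}(X_i)<t/2$, put $u_{j+1}=u_j+X_i$.

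We have $\|u_j\|_*\ge\Phi(u_j)\ge jt$. If $\|u_j\|_*\ge4\beta b^2/t$, then (12) gives $\|u_{j+1}\|_*\le\|u_j\|_*+3t/4$. Otherwise $\|u_{j+1}\|_*\le5\beta b^2/t$. Hence $jt\le5\beta b^2/t+3jt/4$. The procedure therefore stops at a sum $u$ of at most $J=20\beta b^2/t^2$ samples, and $\Phi_u(X_i)\ge t/2$ for all $i\in I$.

Now fix a sequence of at most $J$ indices. Condition on those samples, and let $u$ be their sum. The expected number of other indices with $\Phi_u(X_i)\ge t/2$ is at most $4b^2/t^2\le J$. Apply (F4), and take a union bound over the at most $(n+1)^J$ sequences and the levels $t=b/\sqrt j$, $j\le n$. With probability at least $1-\delta'$, for all $\Phi$ and all $j\le n$,

$$
\#\{i:|\Phi(X_i)|\ge b/\sqrt j\}\le C\beta j\log(2n/\delta').
$$

Summing over the levels gives $\sum_i\Phi(X_i)^2\le C\beta b^2\log^2(2n/\delta')$. The Hahn–Banach theorem and the Cauchy–Schwarz inequality finish the proof. ∎

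### A.3. Single Features and Their Averages

Put $k_i=0$ for interior indices and $k_i=2$ for boundary indices. For boundary indices, only $\alpha=0$ is considered. The Fourier averaging below is in the spirit of Strichartz (1990).

**Lemma A.2.** *Let $1/m\le\ell\le1$, and let $H_\psi=\int\psi(x)\zeta_{x,\alpha}\,d\pi_i(x)$ with $\|\psi\|_{L^2(\pi_i)}\le1$. Then*

$$
\|E_\ell\zeta_{x,\alpha}\|_{L^p}\lesssim\ell^{k_i+1/p}\quad(p=2,4),\qquad\|E_\ell H_\psi\|_{L^\infty}\lesssim\ell^{k_i},\tag{13}
$$

$$
\|E_\ell H_\psi\|_{L^2}\lesssim\ell^{k_i+1/2}(Q^4\ell)^{d/2}.\tag{14}
$$

*Proof.* Put $k=2-|\alpha|\ge k_i$. If $|w^\top y|>2\ell$, then $\zeta_{x,\alpha}$ is a polynomial of degree at most $2$ on the ball of radius $\ell$ about $w$. Otherwise it is $\lesssim\ell^k$ on that ball. The second case has $\gamma$-measure at most $4\ell$. Together with subadditivity of $E_\ell$, this proves (13).

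For (14), we may drop the factor $\bar w^\alpha$. It suffices to bound $E'_\ell H$, where $H(w)=\int\psi(x)\sigma_k(w^\top y)\,d\pi_i$ and $E'_\ell$ uses polynomials of degree below $d+4$.

*Step 1: frequency bands.* The derivative $\sigma_k^{(k+1)}$ is a positive measure of mass $6$. Let $g_k(\xi)$ be its Fourier transform divided by $(\mathrm i\xi)^{k+1}$. Then $|g_k(\xi)|\le6|\xi|^{-k-1}$, and also $|g_0(\xi)|\le12m|\xi|^{-2}$. For $\Omega\in2^{\mathbb Z}$, set

$$
H_\Omega(w)=\frac1{2\pi}\int_{\Omega/2<|\xi|\le\Omega}g_k(\xi)\int\psi(x)\exp(\mathrm i\xi w^\top y)\,d\pi_i\,d\xi.
$$

Subtract from each $H_\Omega$ with $\Omega\le1$ its Taylor polynomial of degree $k$ at the origin. The resulting series converges locally uniformly. Its sum differs from $H$ by a polynomial of degree at most $k$, because the underlying one-dimensional profiles have the same $(k+1)$-th derivative. Thus $E'_\ell H\le\sum_\Omega E'_\ell H_\Omega$.

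*Step 2: derivatives in one band.* If $|\tilde\psi|\le|\psi|$, the Schur test and Assumption 2.1 give

$$
\begin{aligned}
\mathbb E_{\bar w}\Big|\int\tilde\psi(x)\exp(\mathrm i\xi\bar w^\top x)\,d\pi_i\Big|^2
&\le\sup_x\int\exp\big(-\xi^2\|x-x'\|^2/2\big)\,d\pi_i(x')\\
&\le\int_0^\infty\Big(\frac{\kappa s}{|\xi|}\Big)^{d_i}s\exp(-s^2/2)\,ds\le\Big(\frac{\kappa\sqrt{2d_i}}{|\xi|}\Big)^{d_i}.
\end{aligned}
$$

The variable $w_{d+1}/2$ has density at most $1$. Apply Plancherel's identity in this variable, and take $\tilde\psi=\psi\,y^\beta\exp(\mathrm i\xi u_0^\top y)$. For every multi-index $\beta$ and every shift $u_0$, we obtain

$$
\|\partial^\beta H_\Omega(\cdot+u_0)\|_{L^2}\le\Omega^{|\beta|}N_\Omega,\qquad N_\Omega=C\,\Omega^{-k-1/2}\big(3\kappa\sqrt D/\Omega\big)^{d_i/2}.
$$

For $k=0$ there is an additional factor $\min\{1,m/\Omega\}$.

*Step 3: summation.* Put $\Omega_0=1/(D\ell)$. Each $H_\Omega$ is entire. For $\Omega\le\Omega_0$, its Taylor series gives

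$$
\|E'_\ell H_\Omega\|_{L^2}\le N_\Omega\sum_{j\ge d+4}\frac{(D\ell\Omega)^j}{j!}\le3N_\Omega(\Omega/\Omega_0)^{d+4}.
$$

For $\Omega>\Omega_0$, cover $[-\ell,\ell]^D$ by at most $(2\Omega/\Omega_0)^D$ cubes of half-side $1/(D\Omega)$. By Taylor expansion at its center, the maximum of $|H_\Omega(w+\cdot)|$ over one cube has $L^2$ norm at most $3N_\Omega$. Therefore

$$
\|E'_\ell H_\Omega\|_{L^2}\le3N_\Omega(2\Omega/\Omega_0)^{D/2}.
$$

Now $N_\Omega=N_{\Omega_0}(\Omega/\Omega_0)^{-\chi}$ with $\chi=k+(1+d_i)/2\le d+3$. The low frequencies thus sum geometrically. The difference $\chi-D/2$ equals $k$ for interior indices and $3/2$ for boundary indices, so the high frequencies also sum geometrically unless $k=0$. In that case the additional factor limits the loss to $C\log(mD)$.

The total is $\lesssim2^{D/2}N_{\Omega_0}\lesssim\ell^{k+1/2}(6\kappa D^{3/2}\ell)^{d/2}$. Since $6\kappa D^{3/2}\le Q^4$, this proves (14). ∎

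## B. Technical Proofs for Section 3

### B.1. Proof of Lemma 3.1

For $q\ge4$, define $E_\ell^{(q)}$ like $E_\ell$, with the maximum replaced by the normalized $L^q$ norm on the ball. Consider the seminorm $\|F\|_*=\|E^{(q)}_\ell F\|_{L^p}$ on continuous functions on $\{\|w\|\le R_0+3\}$.

Subtract best approximating polynomials from $F$ and $H$. Then (F1), Minkowski's inequality in $L^{q/2}$, and $p\le q$ give, pointwise in $w$,

$$
\Big(\tfrac12E^{(q)}_\ell(F+H)^p+\tfrac12E^{(q)}_\ell(F-H)^p\Big)^{2/p}\le(E^{(q)}_\ell F)^2+(q-1)(E^{(q)}_\ell H)^2.
$$

Taking $L^{p/2}$ norms and using $p\ge2$ proves (11) with $\beta=q-1$.

Fix $\alpha$ and put $X_i=\ell^{-k_i}\zeta_{x_i,\alpha}$. By (13), $\|X_i\|_*\lesssim\ell^{1/p}$. If $|\Phi|\le\|\cdot\|_*$, duality in $L^2(\pi_i)$ gives

$$
\mathbb E\,\Phi(X_i)^2=\ell^{-2k_i}\sup_\psi\Phi(H_\psi)^2\le\ell^{-2k_i}\sup_\psi\|E_\ell H_\psi\|_{L^p}^2\lesssim\frac{\ell^{2/p}}n.
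$$

The last step uses Lemma A.2, the bound $(Q^4\ell)^d\le n^{-2}$, and $\|\cdot\|_{L^4}^2\le\|\cdot\|_{L^2}\|\cdot\|_{L^\infty}$.

Apply Lemma A.1 for both values of $p$ and each of the at most $D^2$ values of $\alpha$. Summing over $\alpha$ yields

$$
\|E_\ell^{(q)}Z_v\|_{L^p}\lesssim\sqrt q\,\ell^{1/p}|v|_\ell.
$$

It remains to pass from $L^q$ to the maximum. Let $|v|_\ell=1$, so that $Z_v$ is $m^C$-Lipschitz on $\{\|w\|\le R_0+3\}$. Let $P$ attain $E^{(q)}_\ell Z_v(w)$, and let $b$ be its maximal error on the ball.

If $b\ge1/m$, then (F2), applied to $P-Z_v(w)$, shows that the error is $m^Cb$-Lipschitz. The error is therefore at least $b/2$ on a fraction $m^{-CD}$ of the ball. Taking $q=4+CD\log_2m\lesssim1$ gives $E_\ell Z_v\le4E^{(q)}_\ell Z_v+1/m$. Since $1/m\le\ell^{1/p}$, the lemma follows. ∎

### B.2. Proof of Lemma 3.2

We work in $L^2(\gamma)$ restricted to $\{\|w\|\le R_0\}$. Put

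$$
Y_{i\alpha}=S^{-k_i-1/2}\,\mathcal T\zeta_{x_i,\alpha},\qquad Y_i=\sum_\alpha c_{i\alpha}Y_{i\alpha}.
$$

It suffices to show that the Gram matrix of $Y_1,\dots,Y_n$ has least eigenvalue $\gtrsim1$.

*Diagonal entries.* The operator $\mathcal T$ leaves $\bar w$ fixed and acts on $t=w^\top y_i$ as a difference of step $S$. On successive intervals of length $S$ in $[-KS,0]$, the function $\mathcal T\,\mathbb I(t>0)$ takes the values $\pm2^{-K}\binom{K-1}j$. On one such interval $I$, its modulus is at least $1/(2K)$.

Since $1/m\le S/2$, we have $|\mathcal T\sigma_0|\ge3/K$ on half of $I$. Moreover, $\mathcal T\sigma_2$ is a quadratic on $I$ whose leading coefficient has modulus at least $1/K$. Hence $\int_I(\mathcal T\sigma_2)^2\,dt\ge S^5/(180K^2)$.

For interior $i$, the form $q_i(\bar w)=\sum_{|\alpha|=2}c_{i\alpha}\bar w^\alpha$ has an eigenvalue of modulus at least $1/(2M)$. Conditioning on the other eigendirections gives $\mathbb P(|q_i(\bar w)|<1/(32M))\le0.3$. By Markov's inequality, with probability at least $0.4$,

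$$
\|\bar w\|\le3\sqrt D,\qquad|\bar w^\top x_i|\le3,\qquad|q_i(\bar w)|\ge1/(32M).
$$

For boundary $i$ we omit the last condition.

For such $\bar w$ and $t\in I$, we have $|w_{d+1}|\le8$. So $\|w\|\le R_0$, and the conditional density of $t$ is bounded below by a universal constant. For interior $i$, the terms with $|\alpha|<2$ are $\lesssim S$ on $I$. For large $C_1$ they are at most half of $|q_i\mathcal T\sigma_0|$ on the half of $I$ found above. In both cases, $\|Y_i\|^2\gtrsim1$.

*Off-diagonal entries.* By (13), $\|Y_{i\alpha}\|\lesssim1$. For $j\ne i$, condition on $x_i$. Duality in $L^2(\pi_j)$ and (14) with $\ell=2KS$ give

$$
\mathbb E\langle Y_{i\alpha},Y_{j\alpha'}\rangle^2\lesssim(2KQ^4S)^d\le2KQ^{4-C_1}\delta/n^2.
$$

By Markov's inequality, with probability at least $1-\delta/10$ the sum of these squares over all $i\ne j$ and all $\alpha,\alpha'$ is $\lesssim Q^{-C_1}$. The off-diagonal part then has Frobenius norm $\lesssim Q^{-C_1/2}$ for all admissible coefficients. For large $C_1$, this is at most half of the smallest diagonal entry. ∎

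### B.3. Proof of Lemma 3.3

Let $|v|_S=1$, $Z=Z_v$ and $E=E_{3KS}Z$. Lemmas 3.1 and 3.2 provide $A=Q^C$ with the following property. For any fixed $s\in[1/m,S/2]$, with probability at least $1-3\delta/10$,

$$
\int_{\|w\|\le R_0}(\mathcal TZ)^2d\gamma\ge\frac SA,\qquad\|E\|_{L^2}^2\le AS,\qquad\|E\|_{L^4}^4\le AS,\qquad\|E_{2s}Z\|_{L^2}^2\le As.\tag{15}
$$

Let $\xi$ be uniform in the ball of radius $s$ about the origin. Let $\rho\le s/(5KD)$ and $\vartheta=88KD\rho/s$.

*Step 1: one small ball.* Fix $w'$ and $\lambda\in[0,\tau]$. Let $P$ attain $E_{2s}Z(w')$, and put $\underline P(\xi)=\min_{\|u\|\le\rho}|P(\xi+u)|$.

If $|P(\xi)|>t\ge\underline P(\xi)$, then $P$ is nonconstant and $\xi$ is within $\rho$ of $\{P=t\}\cup\{P=-t\}$. By (F3), this has probability at most $\vartheta$. Integrating against $2t\,dt$ over $[0,\lambda]$ gives

$$
\mathbb E_\xi\min\{|P|,\lambda\}^2\le\mathbb E_\xi\min\{\underline P,\lambda\}^2+\vartheta\lambda^2.
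$$

Replacing $P$ by $Z$ on both sides, we obtain

$$
\mathbb E_\xi\min\{|Z(w'+\xi)|,\lambda\}^2\le4\,\mathbb E_\xi\min\{\underline Z(w'+\xi),\tau\}^2+6E_{2s}Z(w')^2+2\vartheta\lambda^2.\tag{16}
$$

*Step 2: integration.* Put $w^j=(\bar w,w_{d+1}+2jS)$ and $\lambda=\min\{E(w),\tau\}$. The quantity $|\mathcal TZ(w+\xi)|$ is at most $E(w)$ and at most $\max_j|Z(w^j+\xi)|$. Considering $E(w)\le\tau$ and $E(w)>\tau$ separately gives

$$
\mathcal TZ(w+\xi)^2\le\frac{E(w)^4}{\tau^2}+\sum_{j=0}^K\min\{|Z(w^j+\xi)|,\lambda\}^2.
$$

Average over $\xi$, apply (16), and integrate over $\|w\|\le R_0+1$. All shifts have length at most $3KS\le1/(R_0+2)$, so they change the Gaussian density by a bounded factor. With $I=\|\min\{\underline Z,\tau\}\|_{L^2}^2$, the bounds (15) give

$$
\frac S{CA}\le\frac{AS}{\tau^2}+CK\,(I+As+\vartheta AS).
$$

For a large universal $C'$, choose

$$
\tau=C'A,\qquad s=\frac S{C'KA^2},\qquad\rho=\frac s{C'K^2DA^2}.
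$$

Then $s\ge1/m$ by (4), and $I\gtrsim S$.

*Step 3: sampling the neurons.* Condition on the points, and fix the array $(v_ic_{i\alpha})$. The variables

$$
\mathbb I(\|w_r(0)\|\le R_0+2)\min\{\underline Z(w_r(0)),\tau\}^2
$$

are independent, lie in $[0,\tau^2]$, and have mean $I$. By (F4), their average is at least $I/2$, except with probability $\exp(-mI/(8\tau^2))$.

These variables are $m^C$-Lipschitz in the array. The possible arrays lie in a ball of radius $m^C$ in dimension at most $nD^2$. A net of $m^{CnD^2}$ such arrays therefore approximates every average within $1/m$. Since $mI/\tau^2\gtrsim mS$, condition (4) makes the union bound at most $\delta/10$ and the error $1/m$ negligible. ∎

### B.4. Proof of Lemma 3.4

We use five events, each failing with probability at most $\delta/10$.

(i) Gaussian concentration gives $\|w_r(0)\|\le\sqrt D+\sqrt{2\log(10m/\delta)}\le R-3$ for all $r$. Given these weights, $\partial^\alpha\phi(x_i;\theta(0))$ is a Rademacher sum with coefficients at most $6R^3/\sqrt m$. Hoeffding's inequality and a union bound prove the second claim.

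(ii) Take a $\zeta$-net of the slab parameters $(u,b)$, with $\|u\|=1$ and $|b|\le1$, of size at most $(3/\zeta)^D$. Within the unit ball, every slab of half-width $t$ lies in a net slab of half-width $t+2\zeta$. With $\zeta=m^{-3}$, the failure probability is at most

$$
(3m^3)^D(3\kappa nm^{-3})^{5D}\le m^{-D}\le\delta/10.
$$

(iii) Use the net with $\zeta=1/n_1$, and half-widths that are multiples of $1/n_1$. By (F4), every slab of half-width $t$ contains $\lesssim1+n_1t$ interior points. Hence, for $\|w\|\le R$,

$$
\|\bar w\|\cdot\#\{p\le n_1:|w^\top y_p|\le t\}\lesssim1+n_1t.\tag{17}
$$

Again by (F4), for every $p$ at most $9\varepsilon m$ neurons satisfy $|w_r(0)^\top y_p|\le2\varepsilon$. At most $\varepsilon m$ neurons have moved by more than $\varepsilon$, and at most $\varepsilon m$ have $t_r>\varepsilon$. Thus $I_p=\{r:|w_r^\top y_p|\le t_r\}$ has at most $11\varepsilon m$ elements. By (17) and the Cauchy–Schwarz inequality,

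$$
\frac1m\sum_rJ_r^2\lesssim\frac1m\sum_{p\le n_1}v_p^2\sum_{r\in I_p}(1+n_1t_r)\lesssim\Big(\varepsilon+n_1\sqrt{\varepsilon/m}\,\|t\|\Big)\|v^{\rm in}\|^2.
$$

Since $n_1/m\le\varepsilon$, the claim follows. ∎

### B.5. Proof of Proposition 3.5

Let $|v|_S=1$. At most $\varepsilon^3m/\rho^2$ neurons lie outside $\mathcal G$. Removing them lowers the average in Lemma 3.3 by at most $\varepsilon^3\tau^2/\rho^2\lesssim Q^{-3C_2}S$. For $r\in\mathcal G$ we have $|Z_v(w_r)|\ge\underline Z_v(w_r(0))$. So, for large $C_2$,

$$
\frac1m\sum_{r\in\mathcal G}Z_v(w_r)^2\gtrsim S.
$$

For $r\in\mathcal G$ and every version, $|2\,\partial F_v(w_r)/\partial w_{d+1}-Z_v(w_r)|\lesssim J_r$ with $t_r=1/m$. By Lemma 3.4(iii), these errors have mean square $\lesssim\varepsilon=Q^{-C_2}S$, which is negligible. Since $|a_r|\ge1/2$ on $\mathcal G$, we obtain (6).

Finally, $v_i=\omega_iz_i$ gives $S|v|_S^2\ge\min\{1,\nu\}S^5\|z\|^2/n$. Taking $C_3$ large completes the proof. ∎

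### B.6. Proof of Proposition 3.7

(i) The attainable data vectors form a locally Lipschitz image of $\mathbb R^{m(d+3)}$. Such an image is a null set in $\mathbb R^n$.

(ii) By the pigeonhole principle, some ball of radius $t=C'n_2^{-1/d}$ contains $\binom{d+4}3+1$ boundary points. Choose a unit vector $z$ supported on them such that $\sum_iz_iP(x_i)=0$ for every cubic polynomial $P$. Let $y$ be one of their augmented inputs.

The function $F_z$ and its gradient vanish unless $|w^\top y|\le2t\|w\|$. This event has probability $O(t)$ and is independent of $\|w\|$. On it, $|F_z|\le C't^3\|w\|^3$ and $\|\nabla F_z\|\le C't^2\|w\|^2$. Hence $\lambda_0\le C't^5/n_2$ and $\tilde\lambda_0\le C't^7/n_2$. The same proof applies to the inputs $(x,1)$ used by Xu et al. (2024). ∎

## C. Technical Proofs for Section 4

Throughout, $e=e(\theta)$, $v_i=\omega_ie_i$ and $\Delta=\theta^+-\theta$. We may assume $e\ne0$. The only terms of $U_v$ without a locally Lipschitz gradient are

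$$
\chi_p(w,a)\,(w^\top y_p)_+,\qquad\chi_p(w,a)=\frac{6v_pa}{\sqrt m}\sum_{|\alpha|=2}c_{p\alpha}\bar w^\alpha,\qquad p\le n_1.\tag{18}
$$

### C.1. Proof of Lemma 4.1

We have $\|\nabla U_v(\theta_r)\|\lesssim\|e\|/\sqrt m$ and $\|e\|\lesssim1$. Hence $\|\Delta\|\le1$, and the projection does not act on $\mathcal G$. Proposition 3.5 gives

$$
\|\Delta\|\ge\eta\sqrt\mu\,\|e\|,\qquad\|v^{\rm in}\|\lesssim\frac{\|\Delta\|}{\eta\sqrt S}.\tag{19}
$$

For real $z$ and $u$,

$$
\big|(z+u)_+-z_+-\mathbb I(z>0)u\big|\le|u|\,\mathbb I(|z|\le|u|).
$$

Apply this to (18), and take $t_r=\|\Delta_r\|$ in the definition of $J_r$. We obtain

$$
U_v(\theta_r^+)-U_v(\theta_r)\le\langle\nabla U_v(\theta_r),\Delta_r\rangle+\frac{Q^C}{\sqrt m}\big(\|\Delta_r\|^2+J_r\|\Delta_r\|\big).
$$

The projection inequality bounds the inner product by $-\|\Delta_r\|^2/\eta$.

Since $\sqrt{n_1}\|v^{\rm in}\|\le\|e\|\lesssim1$, Lemma 3.4(iii) and (19) give

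$$
\frac1m\sum_rJ_r^2\lesssim\varepsilon\|v^{\rm in}\|^2+\varepsilon\|\Delta\|\|v^{\rm in}\|\lesssim Q^{-C_2}\frac{\|\Delta\|^2}{\eta^2}.
$$

Also, $\|e(\theta^+)-e\|\lesssim m^{-1/2}\sum_r\|\Delta_r\|\le\|\Delta\|$. Substitution into (3) yields

$$
\mathcal L(\theta^+)-\mathcal L(\theta)\le-\frac{\|\Delta\|^2}\eta\Big(1-Q^C\eta-Q^{C-C_2/2}\Big)\le-\frac{\|\Delta\|^2}{2\eta}.
$$

Both parts of (10) follow from this, from (19), and from

$$
\mathcal L(\theta)-\mathcal L(\theta^+)\le\|e\|\big(\|e\|-\|e(\theta^+)\|\big).\tag{20}
$$

∎

### C.2. Proof of Lemma 4.2

We use induction on $k$. The case $k=0$ is trivial. Put $A=(6/\iota)^{k-1}$.

From left to right, cut $[0,N]$ into *rounds*, which are minimal intervals on which all $k$ sequences switch. A remainder may be left, on which at most $k-1$ sequences switch. By induction, a remainder of length $l$ has a partition of cost at most $(k-1)\iota l+A$.

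If the last step of a round is removed, at most $k-1$ sequences switch on what is left. That last step costs at most $1$. So a round of length $l$ has a partition of cost at most $(k-1)\iota l+2A$. This is at most $k\iota l$ when $l\ge2A/\iota$.

Call the other rounds *short*. Every sequence switches on a short round, so $|z_p|\le2A/\iota$ throughout it for all $p$. Merge everything from the start of the first short round to the end of the last one into a single block. This block costs at most $4A/\iota$.

The total cost is at most $k\iota N+4A/\iota+A\le k\iota N+(6/\iota)^k$. ∎

### C.3. Proof of Lemma 4.3

In this proof, $O(\cdot)$ hides a factor $m^C$ with $C$ universal. Let $C_4$ be a universal constant much larger than these exponents, and set

$$
\iota=m^{-C_4},\qquad N=\lfloor\iota^3/\eta\rfloor,\qquad b=\|e\|.
$$

Then $\bar\eta\le\iota^3$. For large $C_0$, we also have $N\ge(6/\iota)^{5D+1}$.

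Within distance $1$ of $\theta$, all parameters are at most $m$. In this region the residual is $O(1)$-Lipschitz, and $\|\nabla\mathcal L(\theta')\|=O(\|e(\theta')\|)$. By induction over the $N$ steps:

- every step has length $O(\eta b)$;
- all iterates lie within some $\ell=O(\bar\eta b)$ of $\theta$, where $\ell\le\min\{b,\iota m^{-3}\}$;
- all residuals lie within $O(\bar\eta b)\le b/10$ of $e$.

This proves the claims about the intermediate iterates.

*Step 1: a piecewise linear model.* Fix a neuron $r$, and let $\mathcal P=\{p\le n_1:|w_r^\top y_p|\le\ell\}$. Let $\widetilde U$ be $U_v$ without the terms (18) for $p\in\mathcal P$. Its gradient is $O(b)$-Lipschitz within distance $\ell$ of $\theta_r$. Put

$$
V(w,a)=\langle\nabla\widetilde U(\theta_r),(w,a)\rangle+\sum_{p\in\mathcal P}\chi_p(\theta_r)(w^\top y_p)_+.
$$

On this neighborhood, $|w^\top y_p|\le2\ell$ for $p\in\mathcal P$. Hence $U_v-V$ is constant there up to $O(b\ell^2)=O(\bar\eta^2b^2)$. Moreover, each step of the neuron equals $-\eta(\nabla V+O(\bar\eta b))$, with $\nabla V$ evaluated at its current position.

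*Step 2: one block.* Index the iterates by $0,\dots,N$, and put $z_p(j)=w_r(j)^\top y_p$. For a block $[i,j]$, let $\Delta_{ij}$ be the displacement of the neuron. Let $\bar g$ and $\bar s_p$ be the averages of $\nabla V$ and $\mathbb I(z_p>0)$ over the times $i,\dots,j-1$. Then

$$
\Delta_{ij}=-\eta(j-i)\big(\bar g+O(\bar\eta b)\big).\tag{21}
$$

The increment of $V$ over the block is exactly $\langle\bar g,\Delta_{ij}\rangle+\sum_{p\in\mathcal P}\chi_p(\theta_r)\,\mathrm{def}_p$, where

$$
\mathrm{def}_p=z_p(j)_+-z_p(i)_+-\bar s_p\big(z_p(j)-z_p(i)\big).
$$

This defect vanishes if $z_p$ does not switch on the block. In all cases, $|\mathrm{def}_p|\le|z_p(j)-z_p(i)|$.

*Step 3: choice of blocks.* If $\|\bar w_r\|\le\iota$, use a single block. Then $|\chi_p(\theta_r)|=O(\iota b)$, so the defects contribute $O(\iota\bar\eta b^2)$.

Otherwise the points indexed by $\mathcal P$ lie in a slab of half-width $\ell/\iota\le m^{-3}$. By Lemma 3.4(ii), $|\mathcal P|<5D$. Rescale the sequences $z_p$ by their increment bound $O(\eta b)$, and apply Lemma 4.2. The resulting partition has total cost $O(\iota\bar\eta b)$. Since $|\chi_p(\theta_r)|=O(b)$, the defects again contribute $O(\iota\bar\eta b^2)$.

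By the Cauchy–Schwarz inequality, $\sum_{\text{blocks}}\|\Delta_{ij}\|^2/(j-i)\ge\|\Delta_r\|^2/N$. Summing over the blocks and using (21), we get

$$
U_v(\theta_r^+)-U_v(\theta_r)\le-\|\Delta_r\|^2/\bar\eta+O(\iota\bar\eta b^2).
$$

Summing over $r$ in (3) gives

$$
\mathcal L(\theta^+)-\mathcal L(\theta)\le-\|\Delta\|^2/\bar\eta+O(\iota\bar\eta b^2).\tag{22}
$$

*Step 4: size of the displacement.* Apply (21) to the block $[0,N]$. Since $\ell\le1/m$, the vector $\bar g$ is within $O(b\ell)$ of a version of $\nabla U_v(\theta_r)$. Proposition 3.5 and $\mu\ge1/m$ give

$$
\|\Delta\|\ge\bar\eta b\big(\sqrt\mu-O(\bar\eta)\big)\ge0.9\,\bar\eta\sqrt\mu\,b.
$$

For large $C_4$, the right side of (22) is therefore at most $-3\|\Delta\|^2/(4\bar\eta)$. Together with (20), this proves (10). ∎

### C.4. Proof of Corollary 4.6

Choose the coefficients $c_i$ at $\theta$ as in Corollary 3.8. By Taylor's formula, the right side of (3) with $\theta'=\theta^+$ acquires an error of modulus at most

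$$
\frac M2\sum_{p\le n_1}|v_p|\sum_{|\alpha|\le2}\big|\partial^\alpha\phi(x_p;\theta^+)-\partial^\alpha\phi(x_p;\theta)\big|^2.
$$

This is $\lesssim\|\Delta\|^2$ in Appendix C.1 and $O(\bar\eta^2b^2)$ in Appendix C.3. Both proofs already absorb errors of these sizes.

The bounds on the Lipschitz constant of $e$ and on $\nabla\mathcal L$ are unchanged, since the gradient of $\mathcal F$ is bounded. During the $N$ steps in Appendix C.3, the coefficients change by $O(\ell)$. This changes the gradients by $O(b\ell)=O(\bar\eta b)$, which (21) allows. Lemmas 4.1 and 4.3 thus remain valid, and so does the proof of Theorem 4.4. ∎
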